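\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}^{(n)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Threshold for Component Selection\\ by Bayesian Tensor Product Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian-TPNN is a Bayesian neural network for the functional ANOVA model in which every hidden node belongs to one component. Its architecture is inferred under the prior $\pi(K=k)\propto n^{-C_0k}$ on the number of nodes. We ask whether the inferred architecture consists of the true components. For $\alpha$-H\"older components of order at most $d$, we prove that it does so on all factorial designs if and only if $C_0\ge d/(2\alpha+d)$. If $C_0$ falls short of this threshold by $\Delta$, then for suitable true functions the posterior selects \emph{every} component, on random designs as well as on grids. On grids, each component with an irrelevant variable receives $n^{\Delta+o(1)}$ nodes, which nearly cancel one another. The failure is collective. For small $\Delta$, the posterior of the number of nodes in such a component $S$ has a valley of depth $n^{-\Theta(\Delta^{-2|S|})}$, which slows down every sampler that changes one node at a time. Dividing the prior by $k!$ restores selection consistency on factorial designs for all $C_0>0$.
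\end{abstract}

\section{Introduction}

The functional ANOVA model writes a regression function as a sum of low-dimensional components, and the list of nonzero components is the first thing a user reads from it. \citet{tpnn} introduced the Tensor Product Neural Network (TPNN), whose hidden nodes are each attached to a single component. \citet{btpnn} then proposed Bayesian-TPNN, which infers both the number $K$ of nodes and the component of each node. Every posterior draw of Bayesian-TPNN therefore comes with a list of selected components.

Existing theory does not say whether this list is correct. \citet{btpnn} prove that each component is estimated consistently in norm. For the related tree model ANOVA-BART, \citet{abart} obtain nearly minimax rates and select components by thresholding their norms. Both papers use the geometric prior $\pi(K=k)\propto n^{-C_0k}$ with $C_0>0$. The experiments of \citet{btpnn} take $C_0\le0.01$.

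A calculation with one node suggests that a small $C_0$ is often harmless. A node in a null component pays the prior penalty $n^{-C_0}$ and an Occam factor of about $n^{-1/2}$, and it can take any of $K+1$ positions in the list of nodes. Fitting an $\alpha$-H\"older component of order $d$ requires about $n^\kappa$ nodes, where $\kappa=d/(2\alpha+d)$. One therefore expects null components to be excluded as soon as $C_0>\kappa-1/2$. For Lipschitz components of order at most two, every $C_0>0$ would do.

In this paper, we show that this prediction is wrong and that the threshold is $\kappa$. {\it Any number of sigmoid nodes that are not too steep lie close to a space of polylogarithmic dimension. A large group of null nodes thus shares a single Occam factor, while each member collects its own factor for the choice of position.}

Selection consistency in Bayesian nonparametric regression is known for Gaussian processes and forests with an explicit prior on the set of active variables \citep{yang,jiang,liu}, and for sparse deep networks relative to a suitably defined true network \citep{sun}. In the other direction, large tree ensembles have been observed to use irrelevant variables \citep{bart,bleich}, and \citet{size} prove that their posterior cannot rule out one redundant constant tree. That the Occam exponent can be sublinear in a fixed number of redundant units is known from singular learning theory \citep{aoyagi,watanabe}. Our argument sets this effect against the growing number of nodes needed by the signal. Slow mixing has been proved for a simplified BART sampler \citep{ronen}. To our knowledge, neither a selection threshold nor a bottleneck of the present kind has been established before.

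Our contributions are as follows.
\begin{itemize}
\item For \emph{every} data set, we show that a posterior draw with sufficiently many nodes gives each component at least its prior share of them, up to the factor $n^{-C_0}$ (Theorem~\ref{thm:all}).
\item We prove that $C_0=\kappa$ is the exact threshold for selection consistency over factorial designs, and we count the spurious nodes below it (Theorem~\ref{thm:threshold}). A Poisson prior has no such threshold (Theorem~\ref{thm:poisson}).
\item We determine, up to constants in the exponent, the depth of the valley separating the networks without a null component from the bulk of the posterior. It yields a lower bound on the mixing time whose exponent diverges at the threshold (Theorem~\ref{thm:barrier}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
The input dimension $p\ge2$ is fixed, $[p]=\{1,\dots,p\}$, and a \emph{component} is a nonempty set $S\subseteq[p]$. The inputs $\x_1,\dots,\x_n\in[0,1]^p$ have empirical distribution $\mu_n$ with marginals $\mu_{n,j}$, and $\mu_n^\otimes=\prod_j\mu_{n,j}$. We identify a function with the vector of its values at the inputs. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|f\|_{2,n}=\|f\|/\sqrt n$. The sigmoid is $\sigma(u)=1/(1+e^{-u})$.

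\subsection{Probability model and designs}
The data are $\D=\{(\mathbf{x}_i,Y_i)\}_{i\le n}$. Unless stated otherwise, $Y_i=f_0(\x_i)+Z_i$ with $Z\sim N(0,I_n)$ independent of the inputs, and $\E_0$ is the expectation under this model. Theorem~\ref{thm:all} also covers logistic regression. In both models the likelihood is
\[
\mathcal L(f)\propto\exp\sum_{i=1}^n\big(Y_if(\x_i)-A(f(\x_i))\big),\qquad \ddot A\le1 .
\]
Throughout, we fix $\alpha\in(0,1]$ and $1\le d<p$, and put
\[
\kappa=\frac d{2\alpha+d},\qquad k_n=\Big(\frac n{\log n}\Big)^{\kappa},\qquad \epsilon_n=k_n^{-\alpha/d},\qquad\text{so that } n\epsilon_n^2=k_n\log n .
\]
A design is \emph{factorial} if $\mu_n=\mu_n^\otimes$. Our negative results use two types of designs.
\begin{itemize}
\item A \emph{random design} consists of i.i.d.\ inputs whose density on $[0,1]^p$ is bounded away from zero. We denote its marginal laws by $P_j$.
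\item A \emph{fine grid} is a sequence of factorial designs with $\mu_{n,j}$ uniform on $\{(i-\frac12)/N_j:i\in[N_j]\}$. We require $N_j\ge n^{\kappa/d}$ for $j\le d$, and $N_j\ge n^\zeta$ for all $j$ and some fixed $\zeta\in(0,1]$. Here $P_j$ denotes the uniform law on $[0,1]$.
\end{itemize}
Fine grids exist along suitable sequences of sample sizes because $\kappa<1$.

\subsection{Functional ANOVA model}
A function has a unique decomposition $f=\bar f+\sum_Sf_S(\x_S)$ in which $\bar f=\int f\,d\mu_n^\otimes$ and each $f_S$ integrates to zero against $\mu_{n,j}$ for every $j\in S$. On a factorial design, terms with different indices are orthogonal. We call $S$ \emph{null} if $\|f_{0,S}\|_{2,n}=0$.

For fixed $L>0$, let $\mathcal H$ be the class of functions $f_0=\sum_{|T|=d}h_T(\x_T)$ with $|h_T|\le L$ and $|h_T(\mathbf u)-h_T(\mathbf v)|\le L\|\mathbf u-\mathbf v\|^\alpha$. To construct rough members of $\mathcal H$, let $\mathcal Q_l$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-l}$. Put $\Lambda_Q(\x)=2^l\dist(\x_{[d]},\R^d\setminus Q)$ for $Q\in\mathcal Q_l$. For independent fair signs $\xi=(\xi_Q)$, define
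\begin{equation}\label{eq:rough}
h_\xi=\frac L2\sum_{l\ge1}\frac{2^{-l\alpha}}{l^2}\sum_{Q\in\mathcal Q_l}\xi_Q\Lambda_Q,\qquad f_\xi=h_\xi-\int h_\xi\prod_{j\le d}dP_j .
\end{equation}
The inner sum is bounded by $1/2$ and is $2^l$-Lipschitz, so its $\alpha$-H\"older constant is at most $2^{l\alpha}$. Hence $f_\xi\in\mathcal H$. Every $S\not\subseteq[d]$ is null for $f_\xi$.

\subsection{Bayesian Tensor Product Neural Networks}
The model of \citet{btpnn} is $f=\sum_{k=1}^K\beta_k\phi(\cdot|S_k,\theta_k)$, where $\theta=(b_j,\gamma_j)_{j\in S}$ and
\[
\phi(\x|S,\theta)=\prod_{j\in S}\big(1-w_j(x_j)\big),\qquad
w_j(x)=\frac1{\bar\sigma_j}\,\sigma\Big(\frac{x-b_j}{\gamma_j}\Big),\qquad
\bar\sigma_j=\int\sigma\Big(\frac{u-b_j}{\gamma_j}\Big)\mu_{n,j}(du).
\]
The term $f_S$ is the sum of the nodes with $S_k=S$. We write $K_S$ for their number and $\mathbb S=\{S:K_S>0\}$ for the set of \emph{selected components}.

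\paragraph{Prior for the nodes.} Given $K$, the nodes are i.i.d.\ with $\pi(S_k=S)=\omega_S>0$ for every component $S$. Given $S_k$, the parameters $\beta_k\sim N(0,\sigma_\beta^2)$, $b_j\sim\mathrm{Uniform}(0,1)$ and $\gamma_j\sim\mathrm{Gamma}(a_\gamma,b_\gamma)$, with shape $a_\gamma$, are independent. These hyperparameters do not depend on $n$.

\paragraph{Prior for $K$.} We take $K\le K_{\max}=n$ and describe the prior through
\[
\lambda_k=(k+1)\,\pi(K=k+1)/\pi(K=k),\qquad 0\le k<n .
\]
The \emph{geometric prior} $\pi(K=k)\propto n^{-C_0k}$ of \citet{btpnn} has $\lambda_k=(k+1)n^{-C_0}$. We say that a prior is of \emph{Poisson type} if $n^{-C_0-1}\le\lambda_k\le n^{-C_0}$ for all $k$. The main example is $\pi(K=k)\propto n^{-C_0k}/k!$. In both cases $C_0>0$ is fixed.

The consistency theorem of \citet{btpnn} truncates $\|f\|_\infty$ and replaces $\mu_{n,j}$ by the uniform law. We study the model without these two modifications.

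\section{Component selection by Bayesian-TPNN}

\subsection{Large networks contain every component}
Our first result makes no assumption on how the data were generated.

\begin{theorem}\label{thm:all}
Consider Gaussian or logistic regression with the geometric prior. For each component $S$ and $\delta\in(0,1)$, there is a constant $C$ such that, for all large $n$ and every data set $\D$,
\[
\pi\Big(K_S\le(1-\delta)\,\omega_Sn^{-C_0}K,\ \ Cn^{C_0}(\log n)^{|S|+1}\le K\le n/2\ \Big|\ \D\Big)\le\frac1n .
\]
\end{theorem}

\subsection{The threshold}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Consider the geometric prior.
\begin{itemize}
\item[(i)] Let $C_0\ge\kappa$. There is a constant $M$ such that, uniformly over factorial designs and $f_0\in\mathcal H$,
\begin{equation}\label{eq:consistent}
\E_0\,\pi\Big(\{S:\|f_{0,S}\|_{2,n}>M\epsilon_n\}\subseteq\mathbb S\subseteq\{S:\|f_{0,S}\|_{2,n}>0\}\ \Big|\ \D\Big)\to1 .
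\end{equation}
\item[(ii)] Let $C_0<\kappa$, and fix a random design or a fine grid. For almost every $\xi$, under $f_0=f_\xi$ and for every $\delta\in(0,1)$,
\[
\E_0\,\pi\Big(n^{\kappa-\delta}\le K\le n^\kappa,\ \ K_S\ge(1-\delta)\,\omega_Sn^{-C_0}K\text{ for all }S\ \Big|\ \D\Big)\to1 .
\]
In particular, all $2^p-1$ components are selected. On a fine grid we also have, for every $S\not\subseteq[d]$,
\[
\E_0\,\pi\big(K_S\le(1+\delta)\,\omega_Sn^{-C_0}K\ \big|\ \D\big)\to1 .
\]
\end{itemize}
Consequently, \eqref{eq:consistent} holds for all sequences of factorial designs and all $f_0\in\mathcal H$ if and only if $C_0\ge d/(2\alpha+d)$.
\end{theorem}

For Lipschitz components, the class considered by \citet{btpnn}, the threshold is $1/3$ for main effects, $1/2$ for second-order interactions and $3/5$ for third-order interactions. The smallest constant that works for all $\alpha$ and $d$ is $C_0=1$.

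\begin{remark}
Part (ii) is compatible with consistency in norm. On factorial designs, Lemma~\ref{lem:rate} implies that $\|f_S-f_{0,S}\|_{2,n}\le M\epsilon_n$ with posterior probability tending to one, whatever $C_0>0$ is. The spurious nodes nearly cancel, and thresholding the norms as in \citet{abart} remains valid. What fails is inference from the architecture, such as the inclusion probability $\pi(S\in\mathbb S|\D)$.
\end{remark}

\subsection{A prior without a threshold}

\begin{theorem}\label{thm:poisson}
For a prior of Poisson type, \eqref{eq:consistent} holds for every $C_0>0$, uniformly over factorial designs and $f_0\in\mathcal H$. Moreover, on any factorial design and for any function $f_0$,
\[
\E_0\,\pi\big(\mathbb S\text{ contains a null component}\ \big|\ \D\big)\le\exp(n^{-C_0})-1 .
\]
\end{theorem}

Lemma~\ref{lem:rate} gives the same contraction rate $\epsilon_n$ for both priors. The factor $k!$ plays no role in that rate, but for $C_0<\kappa$ it decides whether selection is consistent.

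\begin{remark}\label{rem:sampler}
The birth ratio printed in Appendix A.1 of \citet{btpnn} includes the probability $1/(K+1)$ of choosing the node to delete, with no matching factor for the position of the new node. For exchangeable nodes these two factors should cancel, as \citet[Proposition 2]{roodaki} showed when correcting the same discrepancy in signal processing. Read literally, the printed ratio corresponds to $\lambda_k=n^{-C_0}$, or to $\lambda_k=n^{-C_0}(1-k/K_{\max})$ if the probability of proposing a birth is also omitted. Both are of Poisson type. Thus the stated prior falls under Theorem~\ref{thm:threshold}, whereas the prior implied by the printed ratio falls under Theorem~\ref{thm:poisson}. We have not examined the code and make no claim about the published experiments.
\end{remark}

\subsection{A bottleneck for MCMC}
Just below the threshold, a few null nodes are penalized although many are favored, as in nucleation phenomena \citep{bovier}. By a \emph{one-node sampler} we mean a Markov chain, not necessarily homogeneous, each step of which leaves the posterior invariant and changes every $K_S$ by at most one. Births, deaths, updates of a single $S_k$ and updates of the numeric parameters are all such steps when their acceptance ratios match the prior.

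\begin{theorem}\label{thm:barrier}
Fix a fine grid and a component $S\not\subseteq[d]$. There are constants $c,C,\Delta_0>0$ with the following property. Take the geometric prior with $C_0=\kappa-\Delta$, where $0<\Delta<\Delta_0$. For almost every $\xi$, under $f_0=f_\xi$:
\begin{itemize}
\item[(i)] With probability tending to one,
\[
n^{-C\Delta^{-2|S|}}\le\min_{1\le m\le n^{\Delta/4}}\frac{\pi(K_S=m|\D)}{\pi(K_S=0|\D)}\le n^{-c\Delta^{-2|S|}} .
\]
\item[(ii)] Every one-node sampler started from $\pi(\cdot|K_S=0,\D)$ satisfies
\[
\max\Big\{\Pr\big(K_S>0\text{ at step }t\ \big|\ \D\big):\ t\le n^{c\Delta^{-2|S|}}\Big\}\to0\quad\text{in probability.}
\]
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:threshold}, $\pi(K_S>0|\D)\to1$. The sampler in (ii) therefore stays at total variation distance $1-o(1)$ from its target, and it excludes $S$ only because it has not mixed. No polynomial bounds the mixing time for all $C_0$ below the threshold.

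\section{Conclusion}
We determined when the architecture of Bayesian-TPNN identifies the true components on factorial designs. Under the geometric prior, the nodes needed for one rough component draw nodes into all the others unless $C_0\ge d/(2\alpha+d)$. A Poisson prior removes this coupling at the cost of one factor in the birth ratio.

The inconsistency also holds for random designs, but our consistency results and the bottleneck rely on the orthogonality of factorial designs. We have not proved them for random designs, where a null node can absorb part of the error in other components. The cases $\alpha>1$ and $p\to\infty$ are also left open.

\appendix
\begin{center}{\Large\textsc{Appendix}}\end{center}

\section{Notation and basic lemmas}

\subsection{Additional notation}
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We always take $n$ sufficiently large. Prior expectation is written $\E_\pi$. At the inputs, $0<w_j\le n$ and hence $|\phi|\le n^p$. Both priors on $K$ satisfy $n^{-C_0-2}\le\pi(K=k+1)/\pi(K=k)\le n^{-C_0}$, so for $0\le k\le n$,
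\begin{equation}\label{eq:priorK}
\pi(K=k)\ge\tfrac12n^{-(C_0+2)k},\qquad\pi(K\ge k)\le n^{-C_0k}.
\end{equation}

Let $\mathcal N$ be a nonempty family of components and $\omega=\sum_{S\in\mathcal N}\omega_S$. Let $W(k,m)$ be the posterior probability that exactly $m$ nodes have their component in $\mathcal N$ and exactly $k$ do not. Let $g_m$ be the sum of $m$ independent nodes from the prior conditioned on $S\in\mathcal N$, and put
\[
D(m)=\E_\pi e^{-\|g_m\|^2/2},\qquad B(m)=\E_\pi e^{\langle Z,g_m\rangle-\|g_m\|^2/2}.
\]
We have $\E_0B(m)=1$. Since $g_m$ and $-g_m$ have the same law, $B(m)\ge D(m)$. Unless stated otherwise, $\mathcal N=\{S\}$, $s=|S|$, $\phi_\theta=\phi(\cdot|S,\theta)$ and $q=\omega_Sn^{-C_0}$.

\subsection{Adding nodes to a network}

\begin{lemma}\label{lem:count}
For any $\mathcal N$, any data set and $k+j+m\le n$,
\begin{equation}\label{eq:insert}
W(k,j+m)\ge W(k,j)\,D(m)\prod_{i=1}^m\frac{\omega\lambda_{k+j+i-1}}{j+i}.
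\end{equation}
In Gaussian regression on a factorial design, if all members of $\mathcal N$ are null and $k+m\le n$, then
\begin{equation}\label{eq:factor}
W(k,m)=W(k,0)\,B(m)\,\frac{\omega^m}{m!}\,\lambda_k\cdots\lambda_{k+m-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F_k$ be an independent sum of $k$ nodes from the prior conditioned on $S\notin\mathcal N$. Then
\[
W(k,m)\propto\pi(K=k+m)\binom{k+m}m(1-\omega)^k\omega^m\,\E_\pi\mathcal L(F_k+g_m),
\]
where only $k=0$ occurs if $\omega=1$. The prior factors give the products in \eqref{eq:insert} and \eqref{eq:factor}. Since $\ddot A\le1$,
\[
\mathcal L(f+g)\ge\mathcal L(f)\exp\big(\langle Y-\dot A(f),g\rangle-\|g\|^2/2\big).
\]
Averaging over $\pm g$ gives $\E_\pi\mathcal L(f+g_m)\ge\mathcal L(f)D(m)$ for each fixed $f$, which proves \eqref{eq:insert}. In the second case, $g_m$ is orthogonal to $F_k$ and $f_0$. Hence $\mathcal L(F_k+g_m)=\mathcal L(F_k)e^{\langle Z,g_m\rangle-\|g_m\|^2/2}$, which proves \eqref{eq:factor}.
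\end{proof}

\subsection{Cancellation between nodes}

\begin{lemma}\label{lem:cancel}
Fix $\eta>0$ and an integer $r\ge1$. For large $n$, every design and all $m\le n$,
\begin{align}
D(m)&\ge\exp\big(-\eta m-C_\eta(\log n)^{s+1}\big),\label{eq:cancel1}\\
D(m)&\ge n^{-5sm/r-(p+2)r^{2s}}.\label{eq:cancel2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that a set $U$ of parameters has prior probability $\varrho$, and that a subspace $V\subseteq\R^n$ of dimension at most $v$, with $v\ge1$, satisfies $\dist(\phi_\theta,V)\le1/n$ for all $\theta\in U$. Given $\theta_1,\dots,\theta_m\in U$, the vector $g_m$ is $N(0,\Sigma)$ with $\Sigma=\sigma_\beta^2\sum_k\phi_{\theta_k}\phi_{\theta_k}^\top$. The conditional mean of $e^{-\|g_m\|^2/2}$ is $\det(I+\Sigma)^{-1/2}$.

The trace of $\Sigma$ is at most $\sigma_\beta^2n^{2p+2}$, and its block on $V^\perp$ has trace at most $\sigma_\beta^2/n$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Therefore $\det(I+\Sigma)\le(1+\sigma_\beta^2n^{2p+2})^ve^{\sigma_\beta^2/n}$, and
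\begin{equation}\label{eq:lowrank}
D(m)\ge\varrho^mn^{-(p+2)v}.
\end{equation}

For \eqref{eq:cancel1}, let $U=\{\gamma_j\ge\gamma_0\text{ for all }j\in S\}$, with $\gamma_0>0$ so small that $\varrho\ge e^{-\eta}$. On $U$, each $w_j$ is holomorphic in the strip $|\operatorname{Im}x|<\pi\gamma_0/2$ and bounded there by $1/\sigma(-1/\gamma_0)$. By Bernstein's theorem, functions that are holomorphic and uniformly bounded on a fixed neighborhood of $[0,1]$ are approximated on $[0,1]$ within $Ce^{-ck}$ by polynomials of degree $k$. Thus $\phi_\theta$ is uniformly within $n^{-2}$ of a polynomial of degree at most $C\log n$ in each of its $s$ variables. We can take $v\le(C\log n)^s$ in \eqref{eq:lowrank}.

For \eqref{eq:cancel2}, let $U=([0,n^{-2/r}]\times[1,1+n^{-2/r}])^s$, so that $\varrho\ge cn^{-4s/r}\ge n^{-5s/r}$. On $U$ we have $\bar\sigma_j\ge\sigma(-1)$, so the $\theta$-derivatives of $\phi_\theta(\x)$ of order $r$ are uniformly bounded. The Taylor polynomial of degree $r-1$ in $\theta$ at a corner of $U$ therefore has uniform error $O(n^{-2})$. It has at most $r^{2s}$ coefficient vectors, and we take $V$ to be their span.
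\end{proof}

\section{Proof of Theorem \ref{thm:all}}
Consider a pair $(k,j)$ with $t=k+j\le n/2$ and $j\le(1-\delta)qt$. Put $m=\lfloor\delta qt/2\rfloor$. Then $t+m\le n$, and each factor of the product in \eqref{eq:insert} is at least
\[
\frac{qt}{j+m}\ge\frac1{1-\delta/2}\ge e^{\delta/2}.
\]
Apply \eqref{eq:cancel1} with $\eta=\delta/4$ and use $W(k,j+m)\le1$. This gives
\[
W(k,j)\le\exp\big(C_\eta(\log n)^{s+1}-\delta m/4\big)\le\exp\big(1+C_\eta(\log n)^{s+1}-\delta^2qt/8\big).
\]
The right side is at most $n^{-3}$ when $t\ge Cn^{C_0}(\log n)^{s+1}$ and $C$ is large. Summing over at most $n^2$ pairs completes the proof.\qed

\section{The posterior number of nodes}
The upper bound on $K$ follows the prior mass and entropy method of \citet{gv}, which \citet{abart} applied to trees. The lower bound is a counting argument.

\subsection{Covering numbers}
For $1\le k\le n$, let $\mathcal F_k$ be the set of vectors $\beta_0+\sum_{l=1}^k\beta_l\phi(\cdot|S_l,\theta_l)$ with all $|\beta_l|\le n$. The scales $\gamma_j>0$ are unrestricted.

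\begin{lemma}\label{lem:cover}
There are constants $C_1,C_2$ such that, on any design, $\mathcal F_k$ has a $1/n$-net in $\|\cdot\|$ with at most $n^{C_1k}$ points. For each fixed $u\in\R^n$, with probability at least $1-2/n$,
\begin{equation}\label{eq:uniform}
\langle Z,f-u\rangle-\tfrac12\|f-u\|^2\le C_2k\log n-\tfrac18\|f-u\|^2\quad\text{for all }f\in\mathcal F_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $w,w'$ be two functions of the form $w_j$, with scales $\gamma,\gamma'$. The difference $1/w-1/w'$ is a linear combination of $1$, $e^{-x/\gamma}$ and $e^{-x/\gamma'}$. By Rolle's theorem, it has at most two real zeros unless it vanishes identically. It follows that the sets $\{(x,t):t\le w(x)\}$ cannot shatter four points. Indeed, such points would have distinct abscissas, and the two alternating subsets would produce three zeros.

Let $\rho=n^{-p-4}$. The vector $(\lfloor w_j(x_{ij})/\rho\rfloor)_{i\le n}$ is determined by the trace of such a set on the at most $n^2/\rho$ points $(x_{ij},l\rho)$, $1\le l\le n/\rho$. By the Sauer--Shelah lemma, it takes at most $(n^2/\rho+1)^3$ values. Rounding all values of the $w_j$ and all coefficients down to multiples of $\rho$ changes an element of $\mathcal F_k$ by at most $Cn^{p+3/2}\rho\le1/n$. This gives the net.

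For each $v$ we have $\E_0\exp(\langle Z,v\rangle/2-\|v\|^2/8)=1$. By Markov's inequality, with probability at least $1-2/n$, we have $\|Z\|\le n$ and
\[
\langle Z,f'-u\rangle\le\|f'-u\|^2/4+2(C_1k+1)\log n
\]
for all net points $f'$. Passing from $f$ to a nearest net point gives \eqref{eq:uniform}.
\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{lem:rate}
For either prior on $K$, there is a constant $M$ such that the event
\[
G=\big\{K\le Mk_n,\ \max_k|\beta_k|\le n,\ \|f-f_0\|_{2,n}\le M\epsilon_n\big\}
\]
satisfies $\pi(G^c|\D)\le e^{-k_n}$ with probability tending to one. The convergence is uniform over fixed designs and $f_0\in\mathcal H$ with $|\bar f_0|\le\epsilon_n$. If $f_0$ consists of the single term $h_{[d]}$ and $S\not\subseteq[d]$, the same bound holds for $\pi(G^c|K_S=0,\D)$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Let $J=\lceil k_n^{1/d}\rceil$. Put $\tau_0=1$, $\tau_J=0$ and $\tau_l(x)=\sigma(Jx-l)$ for $0<l<J$, and let $\chi_l=\tau_{l-1}-\tau_l$. For a standard logistic variable $X$ and $0<l<J$, we have $\tau_l(x)=\Pr(x+X/J>l/J)$. Hence $(\chi_l(x))_{l\in[J]}$ is a probability vector with $\sum_l\chi_l(x)|x-l/J|\le(1+\E|X|)/J\le3/J$. By Jensen's inequality,
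\[
\tilde f(\x)=\sum_T\sum_{\mathbf l\in[J]^T}h_T(\mathbf l/J)\prod_{j\in T}\chi_{l_j}(x_j)
\]
satisfies $\|\tilde f-f_0\|_\infty\le CJ^{-\alpha}\le C\epsilon_n$.

For $0<l<J$, substitute $\tau_l(x_j)=\bar\sigma_j\,(1-\phi(\x|\{j\},(l/J,1/J)))$ and expand. This writes $\tilde f$ as a constant plus at most $Ck_n$ nodes. These nodes have $|\beta_k|\le L$ and scales $1/J$, and each $S_k$ is contained in some $T$. Nodes integrate to zero under $\mu_n^\otimes$, so the constant is $\int\tilde f\,d\mu_n^\otimes=O(\epsilon_n)$. We drop it.

\emph{Step 2: prior mass.} For $\gamma_j\ge1/n$, both parameter derivatives of $\log w_j$ are bounded by $2n^2$, so those of $w_j$ are bounded by $2n^3$ at the inputs. Increasing each numeric parameter of the network above by at most $n^{-p-5}$ thus changes its values by $O(n^{-2})$. Each of these intervals has prior probability at least $n^{-C}$. With \eqref{eq:priorK}, we obtain a set $U$ of networks with $\pi(U)\ge n^{-Ck_n}$ on which $\|f-f_0\|^2\le Ck_n\log n$. In the single-term case, $K_S=0$ on $U$.

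\emph{Step 3: the posterior.} Let $\ell(f)=\exp(\langle Z,f-f_0\rangle-\|f-f_0\|^2/2)$. The average of $\langle Z,f-f_0\rangle$ under $\pi(\cdot|U)$ is a centered Gaussian variable with variance at most $Ck_n\log n$. By Jensen's inequality, $\int_U\ell\,d\pi\ge n^{-C_3k_n}$ for some $C_3$, with probability tending to one.

Let $M_1=(C_3+3)/C_0$ and $E=\{K>M_1k_n\}\cup\{\max_k|\beta_k|>n\}$. By \eqref{eq:priorK} and the Gaussian tail bound, $\E_0\int_E\ell\,d\pi=\pi(E)\le2n^{-(C_3+3)k_n}$. So $\int_E\ell\,d\pi\le n^{-(C_3+1)k_n}$ with probability tending to one. For large $M\ge M_1$, \eqref{eq:uniform} gives $\ell\le n^{(C_2M_1-M^2/8)k_n}\le n^{-(C_3+1)k_n}$ on $G^c\setminus E$. Both posterior probabilities in the statement are at most $\int_{G^c}\ell\,d\pi/\int_U\ell\,d\pi\le2n^{-k_n}$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:rough}
Fix a random design or a fine grid. For almost every $\xi$, every $\kappa'\in(0,\kappa)$ and every $M>0$, the following hold with probability tending to one. First, $|\bar f_\xi|\le\epsilon_n$. Second, every network with $\max_k|\beta_k|\le n$ and $\|f-f_\xi\|_{2,n}\le M\epsilon_n$ has more than $n^{\kappa'}$ nodes.
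\end{lemma}

\begin{proof}
On a fine grid, $|\bar f_\xi|\le Cn^{-\alpha\kappa/d}=o(\epsilon_n)$. For a random design, write $\bar f_\xi^{\,2}$ as an average over $2d$ sample indices. Terms with distinct indices have mean zero, so its mean is $O(1/n)$. This proves the first claim.

Fix $\kappa''\in(\kappa',\kappa)$ and choose $l$ so that $N=2^{ld}\in[n^{\kappa''},2^dn^{\kappa''})$. Let $E_n$ be the event that each cube of $\mathcal Q_{l+2}$ contains at least $cn/N$ of the points $\x_{i,[d]}$. For small $c$, it holds on a fine grid for large $n$. For a random design, its probability tends to one by the Chernoff bound.

Fix a design in $E_n$. Each $Q\in\mathcal Q_l$ contains a cube of $\mathcal Q_{l+2}$ on which $\Lambda_Q\ge1/4$. The term of \eqref{eq:rough} indexed by $Q$ therefore has squared norm at least $t_n=cl^{-4}nN^{-1-2\alpha/d}$. Fix $u\in\R^n$ and the signs at all levels other than $l$. The contribution of the inputs in $Q$ to $\|u-h_\xi\|^2$ depends only on $\xi_Q$, and it is at least $t_n$ for at least one value of $\xi_Q$. By Hoeffding's inequality,
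\[
\Pr\nolimits_\xi\big(\|u-h_\xi\|^2\le Nt_n/4\big)\le e^{-N/8}.
\]

Take a union bound over the net of $\mathcal F_k$ for $k=\lfloor n^{\kappa'}\rfloor$. The resulting bound $\exp(C_1n^{\kappa'}\log n-N/8)$ is summable in $n$. By Fubini's theorem, for almost every $\xi$, with probability tending to one over the design,
\[
\dist(h_\xi,\mathcal F_k)^2\ge Nt_n/5=n^{1-2\alpha\kappa''/d-o(1)}.
\]
Since $1-2\alpha\kappa''/d>1-2\alpha\kappa/d=\kappa$, this exceeds $M^2n\epsilon_n^2$. The constant $h_\xi-f_\xi$ is absorbed by $\beta_0$ in the definition of $\mathcal F_k$. It suffices to consider rational $\kappa'$, so the exceptional set of signs is null.
\end{proof}

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:poisson}}

\subsection{Theorem \ref{thm:threshold}(i) and Theorem \ref{thm:poisson}}
On a factorial design, every node is orthogonal to the constants. Replacing $f_0$ by $f_0-\bar f_0$ therefore leaves the posterior unchanged, and Lemma~\ref{lem:rate} applies with a larger $L$. On $G$, orthogonality gives $\|f_S-f_{0,S}\|_{2,n}\le M\epsilon_n$ for all $S$. Hence every $S$ with $\|f_{0,S}\|_{2,n}>M\epsilon_n$ is selected.

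Let $\mathcal N$ be the family of all null components, which we may assume nonempty. For $\bar k\le n$, put $\bar\lambda=\max_{k<\bar k}\lambda_k$. By \eqref{eq:factor} and $\sum_kW(k,0)\le1$,
\[
\E_0\,\pi\big(\mathbb S\cap\mathcal N\ne\emptyset,\ K\le\bar k\ \big|\ \D\big)\le\sum_{m\ge1}\frac{\bar\lambda^m}{m!}\,\E_0B(m)=e^{\bar\lambda}-1 .
\]
For a prior of Poisson type, take $\bar k=n$, so that $\bar\lambda\le n^{-C_0}$. For the geometric prior with $C_0\ge\kappa$, take $\bar k=\lfloor Mk_n\rfloor$. Then $K\le\bar k$ on $G$, and $\bar\lambda\le M(\log n)^{-\kappa}\to0$.\qed

\subsection{Theorem \ref{thm:threshold}(ii)}
Choose $\kappa'$ with $\max(C_0,\kappa-\delta)<\kappa'<\kappa$. By Lemmas~\ref{lem:rate} and \ref{lem:rough}, the posterior probability of $n^{\kappa'}<K\le Mk_n\le n^\kappa$ tends to one. This range lies within that of Theorem~\ref{thm:all}, which gives the lower bound on each $K_S$.

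For the upper bound, consider a fine grid and $S\not\subseteq[d]$. By orthogonality, deleting the nodes of $S$ does not increase the distance to $f_\xi$. Lemma~\ref{lem:rough} thus shows that $k=K-K_S$ lies in $[n^{\kappa'},n^\kappa]$ on $G$. By \eqref{eq:factor}, the posterior of $K_S$ given $k$ is proportional to
\[
\nu_k(m)B(m)\,\mathbb I(m\le n-k),\qquad\nu_k(m)=\binom{k+m}mq^m(1-q)^{k+1}.
\]
The negative binomial law $\nu_k$ has generating function $((1-q)/(1-qz))^{k+1}$. At $z=1+\delta$ this is $\exp((\delta+o(1))qk)$. Hence $\nu_k$ gives mass at most $e^{-c_\delta qk}$ to $\{m>(1+\delta)qk\}$, for some $c_\delta>0$.

With probability at least $1-1/n$, we have $B(m)\le n^2$ for all $m\le n$. For $m\le(1+\delta)qk$, we use $B(m)\ge D(m)$ and \eqref{eq:cancel1} with $\eta=c_\delta/4$. Together these give
\[
\pi\big(K_S>(1+\delta)qk\ \big|\ K-K_S=k,\D\big)\le2n^2\exp\big(C(\log n)^{s+1}-c_\delta qk/2\big).
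\]
The bound tends to zero uniformly in $k\in[n^{\kappa'},n^\kappa]$, because $qk\ge\omega_Sn^{\kappa'-C_0}$. Since $k\le K$, the claim follows.\qed

\section{Proof of Theorem \ref{thm:barrier}}

\subsection{Proof outline}
Optimizing \eqref{eq:cancel2} over $r$ shows that a fixed number $m$ of null nodes pay an Occam factor no smaller than $n^{-Cm^{2s/(2s+1)}}$. We prove a converse by showing that a random node is unlikely to lie close to a given subspace. Comparison with the gain of about $n^{\Delta m}$ from the prior then gives the valley. Throughout, the design is a fine grid, $r\ge1$ is a fixed integer, and
\[
v=\binom{r+2}2^{s},\qquad c_1=\frac{\zeta\min(a_\gamma,1/2)}{24s}.
\]
In the next two lemmas, generic constants may depend on $r$. The constant $c_1$ does not.

\subsection{Distance from a subspace}

\begin{lemma}\label{lem:subspace}
Uniformly over subspaces $V\subseteq\R^n$ with $\dim V<v$,
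\[
\pi\big(\theta:\dist(\phi_\theta,V)\le n^{1/4}\big)\le Cn^{-c_1/r}.
\]
\end{lemma}

\begin{proof}
Put $R=sr$, $\tau=1/\lfloor n^{\zeta/(24R)}\rfloor$ and $\Gamma=\lceil(\log n)^2\rceil$. Note that $\tau^{6R}\ge n^{-1/4}$. The complement of the box $([0,1]\times[\tau,\Gamma])^s$ has prior probability at most $C\tau^{a_\gamma}$. Partition the box into cubes of side $\tau^4$. On each cube the prior density varies by a bounded factor. It therefore suffices to show that the event in the statement occupies a fraction at most $C\tau^{1/2}$ of the volume of each cube.

\emph{Step 1: linear independence.} By induction,
\[
\partial_b^i\partial_\gamma^l\,\sigma\Big(\frac{x-b}\gamma\Big)=\gamma^{-(i+l)}H_{il}\Big(\frac{x-b}\gamma\Big),
\]
where $H_{il}(u)$ is $(-1)^{i+l}u^l\sigma^{(i+l)}(u)$ plus polynomial multiples of the $\sigma^{(k)}(u)$ with $1\le k<i+l$. Each $H_{il}$ and its derivative are bounded on $\R$.

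The constant $1$ and the functions $H_{il}$ with $i+l\le r$ are linearly independent. To see this, take a nontrivial relation with coefficients $a_0,a_{il}$, and let $k$ be the largest $i+l$ with $a_{il}\ne0$. The relation extends to the complex plane, where $\sigma$ has infinitely many simple poles. At each of them, the term with a pole of order $k+1$ must vanish. So the nonzero polynomial $\sum_la_{k-l,l}u^l$ has infinitely many zeros, a contradiction.

\emph{Step 2: a quantitative version.} Let $H=a_0+\sum a_{il}H_{il}$ have a coefficient vector of norm one. In a finite-dimensional space of analytic functions, the Taylor polynomial at $0$ of some fixed degree $k_0$ determines the function. Hence, for small $h$, the integrals of $H^2$ over $[0,h]$ and over $[-h,0]$ are both at least $ch^{2k_0+1}$. If $b\in[0,1]$ and $\gamma\in[\tau,\Gamma]$, then $[-b/\gamma,(1-b)/\gamma]$ contains one of these intervals with $h=1/(2\Gamma)$. Thus
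\[
\int_0^1H\Big(\frac{x-b}\gamma\Big)^2dx\ge\tau n^{-o(1)}.
\]
Replacing $dx$ by $\mu_{n,j}$ changes the integral by at most $C/(\tau N_j)$, which is negligible because $\tau^2N_j\ge n^{\zeta/2}$.

Let $\psi_j(x)=\sigma((x-b_j)/\gamma_j)-\bar\sigma_j$. Its parameter derivatives of order at most $r$ are the functions $\gamma_j^{-(i+l)}H_{il}((x-b_j)/\gamma_j)$ minus constants, and $\gamma_j^{-(i+l)}\ge\Gamma^{-r}$. Their Gram matrix in $L^2(\mu_{n,j})$ therefore has smallest eigenvalue at least $\tau n^{-o(1)}$.

Now put $\psi_\theta=\prod_{j\in S}\psi_j$, and consider its $v$ derivatives of order at most $r$ in each pair $(b_j,\gamma_j)$. Since the design is factorial, their Gram matrix in $L^2(\mu_n)$ is a Kronecker product. Its smallest eigenvalue is at least $\tau^sn^{-o(1)}$, uniformly over the box.

\emph{Step 3: sublevel sets.} Fix a cube $U$ of the partition, with center $\theta^*$. As $\dim V<v$, the span of these $v$ derivatives at $\theta^*$ contains a vector $e\perp V$ with $\|e\|_{2,n}=1$. Let $F(\theta)=\langle e,\psi_\theta\rangle/n$. By Step 2, some derivative of $F$ at $\theta^*$ of order at most $R$ has absolute value at least $\tau^{s/2}n^{-o(1)}$. The derivatives of $F$ of order $2R$ are bounded by $C\tau^{-2R}$ on $U$. Hence its Taylor polynomial $P$ of degree $2R-1$ at $\theta^*$ satisfies
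\[
\sup_U|F-P|\le C\tau^{6R},\qquad\sup_U|P|\ge\tau^{4R+s/2}n^{-o(1)}\ge\tau^{5R}.
\]
The second bound follows by rescaling $U$ to the unit cube and using the equivalence of norms on polynomials of fixed degree.

We have $\psi_\theta=\pm\phi_\theta\prod_j\bar\sigma_j$ and $\bar\sigma_j\le1$. On the set $E\subseteq U$ where $\dist(\phi_\theta,V)\le n^{1/4}$, this gives $|F|\le n^{-1/4}\le\tau^{6R}$, and so $|P|\le C\tau^{6R}$. The inequality of \citet{bg} states that a polynomial of degree at most $k$ on a convex body $U\subset\R^{2s}$ satisfies
\[
\sup_U|P|\le\big(8s\operatorname{vol}(U)/\operatorname{vol}(E)\big)^k\sup_E|P|
\]
for every measurable $E\subseteq U$ of positive volume. Therefore $\operatorname{vol}(E)/\operatorname{vol}(U)\le C\tau^{R/(2R-1)}\le C\tau^{1/2}$.
\end{proof}

\subsection{The Occam factor of a small group}

\begin{lemma}\label{lem:occam}
For $1\le m\le rv$, we have $B(m)=O_P(n^{-c_1m/r})$.
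\end{lemma}

\begin{proof}
Reveal $\theta_1,\dots,\theta_m$ in order. Call a node \emph{new} if fewer than $v$ new nodes precede it and its vector $\phi_\theta$ is at distance more than $n^{1/4}$ from the span of theirs. If there are $u$ new nodes, their Gram determinant is at least $n^{u/2}$. Condition on all $\theta_k$ and on the coefficients of the other nodes. The coefficients of the new nodes for which $\|g_m\|\le\log n$ form a set of volume at most $(2n^{-1/4}\log n)^u$, and hence of probability at most $n^{-u/5}$.

If $u=v$, this is at most $n^{-c_1m/r}$, because $m/r\le v$ and $c_1\le1/5$. If $u<v$, Lemma~\ref{lem:subspace} shows that a prescribed set of $u$ indices is the set of new nodes with probability at most $(Cn^{-c_1/r})^{m-u}$. Summing over these sets gives
\[
\pi(\|g_m\|\le\log n)\le Cn^{-c_1m/r}.
\]

The part of $B(m)$ coming from $\{\|g_m\|\le\log n\}\cup\{\max_k|\beta_k|>n\}$ has expectation equal to the prior probability of this set, which is $O(n^{-c_1m/r})$. Elsewhere, \eqref{eq:uniform} with the zero vector bounds the integrand by $\exp(C_2m\log n-(\log n)^2/8)$, with probability tending to one.
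\end{proof}

\subsection{Completion of the proof}
Let $\Delta_0=\min(c_1,\kappa)/2$. Summing \eqref{eq:factor} over $k$ gives
\begin{equation}\label{eq:odds}
O_m:=\frac{\pi(K_S=m|\D)}{\pi(K_S=0|\D)}=q^mB(m)\,\E\Big[\binom{K+m}m\mathbb I(K+m\le n)\ \Big|\ K_S=0,\D\Big].
\end{equation}
All bounds below hold with probability tending to one.

\paragraph{Upper bound in (i).} Take $r=\lfloor c_1/(2\Delta)\rfloor\ge1$ and $m^*=rv$. For $m\le m^*$, Lemma~\ref{lem:rate} bounds the expectation in \eqref{eq:odds} by $(Mk_n+m)^m+n^me^{-k_n}=O(n^{\kappa m})$. Lemma~\ref{lem:occam} then gives $O_m=O_P(n^{(\Delta-c_1/r)m})$. Since $\Delta\le c_1/(2r)$,
\begin{equation}\label{eq:valley}
O_m\le n^{-c_1m/(3r)}\qquad\text{for }1\le m\le m^*.
\end{equation}
In particular, $O_{m^*}\le n^{-c_1v/3}$, where $v\ge((r+1)^2/2)^s\ge(c_1^2/8)^s\Delta^{-2s}$. We may take $c=(c_1/6)(c_1^2/8)^s$ in the theorem.

\paragraph{Lower bound in (i).} By Lemmas~\ref{lem:rate} and \ref{lem:rough}, the conditional posterior in \eqref{eq:odds} gives probability at least $1/2$ to $n^{\kappa-\Delta/4}\le K\le n/2$. Since $\binom{K+m}m\ge(K/m)^m$, we obtain for $1\le m\le n^{\Delta/4}$ that
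\[
O_m\ge\tfrac12(\omega_Sn^{\Delta/2})^mD(m)\ge n^{\Delta m/3}D(m).
\]
Applying \eqref{eq:cancel2} with the integer $\lceil15s/\Delta\rceil$ yields $O_m\ge n^{-(p+2)(16s/\Delta)^{2s}}$.

\paragraph{Proof of (ii).} We use the standard bottleneck argument. The initial law is bounded by the invariant measure $\pi(\cdot|\D)/\pi(K_S=0|\D)$, and hence so is the law at every later step. At each step, the probability that $K_S=m$ is thus at most $O_m$. A one-node sampler cannot pass $m^*$ without visiting it. Therefore
\[
\Pr\big(K_S>0\text{ at step }t\ \big|\ \D\big)\le\sum_{m=1}^{m^*-1}O_m+tO_{m^*}.
\]
By \eqref{eq:valley}, this tends to zero uniformly over $t\le n^{c_1v/6}$. Finally, $c_1v/6\ge c\Delta^{-2s}$.\qed

\end{document}
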